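# Subspace Learning with Chaotic Weights: A Mirror Law for the NIC Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— The novel information criterion (NIC) algorithm of Miao and Hua is gradient ascent, with step size $\eta$, on a function whose maximizers are the orthonormal bases of a principal subspace. All these maximizers are unstable when $\eta>1$. We ask whether the subspace can still be learned, and show that it can for every $1<\eta<2$. On a set of initial weights of positive measure, the singular values of the weight matrix move chaotically with an explicit Cauchy law, and the running mean of the criterion tends to $-\infty$. Meanwhile the column space converges exponentially to the principal subspace. For one component, or equal principal eigenvalues, the rate is exactly that of the stable step size $2-\eta$. In general, that rate is achieved up to an arbitrarily small loss. From random initial weights, the probability of convergence tends to one as the signal-to-noise ratio grows. We also show that the results extend neither to $\eta>2$ with small initial weights nor to almost all initial weights.**

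## I. Introduction

LINEAR neural networks can learn the principal subspace of a covariance matrix by simple iterations. Examples are Oja's rule [1], the least mean square error reconstruction (LMSER) rule [2], and projection approximation subspace tracking (PAST) [3]. Their analysis usually identifies learning with convergence of the weights. Applications such as direction finding, however, use only the space that the weights span.

Miao and Hua [4] derived the NIC algorithm from a logarithmic criterion and used it with a step size $0<\eta<1$. They observed that at $\eta=1$, where it becomes batch PAST, the weights can oscillate forever, and they left the effect of $\eta$ for further study. Hua and Chen [5] later discussed convergence for fixed $\eta\in(0,1)$. The range $\eta>1$ appears not to have been studied.

For other criteria, unstable step sizes have received much attention. Chaos in the LMSER rule was reported in [6], and gradient descent in deep networks often operates at its stability limit [7]. Beyond that limit, two-cycles are analyzed in [8], [9], and chaos in quadratic regression and matrix factorization in [10], [11]. The closest works are [12], [13], which study attraction to the balanced line in a model with two scalar factors. They give sign results for the transverse Lyapunov exponent, and closed forms on a two-cycle and at the end of the step-size range.

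In this paper, we show that the NIC algorithm has a second range of step sizes, $1<\eta<2$, in which the subspace converges although the weights do not. The law of the singular values and the convergence factor are explicit throughout this range. The results hold in every dimension and rank, and they concern the nonlinear iteration itself.

Section II fixes notation. Section III relates the step sizes $\eta$ and $2-\eta$ and analyzes the linearized iteration. Section IV proves the main theorem, and Section V gives two limits on its scope. Examples and conclusions follow in Sections VI and VII.

## II. Preliminaries

### A. Notations

| Symbol | Meaning |
|---|---|
| $R$ | Fixed $n\times n$ covariance matrix, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_r>\lambda_{r+1}\ge\cdots\ge\lambda_n\ge0$ and orthonormal eigenvectors $u_j$ |
| $U_1,\Lambda_1$ | The first $r$ eigenvectors and eigenvalues, $1\le r<n$ |
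| $U_2,\Lambda_2$ | The remaining eigenvectors and eigenvalues |
| $\rho$ | The ratio $\lambda_{r+1}/\lambda_r$ |
| $\theta_k$ | Largest principal angle between the column spaces of $W_k\in\mathbb R^{n\times r}$ and $U_1$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Operator and Frobenius norms |
| $\mu$, $E$ | Law of a vector $s$ of $r$ independent standard Cauchy variables, and expectation under $\mu$ |

Scalar maps act on vectors coordinatewise, and $f^k$ denotes the $k$th iterate of $f$.

### B. Conventional Range of Step Sizes

The criterion of [4] is $J(W)=\frac12[\log\det(W^TRW)-\mathrm{tr}(W^TW)]$. Gradient ascent on $J$ gives the batch NIC algorithm

$$W_{k+1}=(1-\eta)W_k+\eta V(W_k),\qquad V(W)=RW(W^TRW)^{-1}.\tag{1}$$

Scaling $R$ does not change (1), so we take $\lambda_r=1$ except in explicit examples. Then $\|\Lambda_1^{-1}\|=1$ and $\|\Lambda_2\|=\rho$.

By the proof of [4, Theorem 3.2], the Hessian of $J$ at a maximizer has eigenvalues $-2$, $0$ (if $r>1$), and $\lambda_j/\lambda_l-1$ for $l\le r<j$. The last group governs the column space. For $0<\eta<1$, its local convergence factor is therefore

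$$1-\eta(1-\rho).\tag{2}$$

The eigenvalue $-2$ gives the multiplier $1-2\eta$, so every maximizer is unstable for $\eta>1$.

## III. Mirror Formulation of the NIC Algorithm

### A. Dynamics at the Principal Subspace

Throughout Sections III and IV, let $1<\eta<2$ and put

$$a=\eta-1,\qquad b=2-\eta,\qquad \gamma=\sqrt{\eta/b},\qquad q=a+b\rho=1-(2-\eta)(1-\rho).$$

Thus $q$ is the factor (2) of the step size $2-\eta$. Since $V(tW)=V(W)/t$, the matrices $X_k=(-1)^kW_k/\gamma$ satisfy

$$X_{k+1}=aX_k-bV(X_k).\tag{3}$$

Write

$$X=(U_1PS+U_2Y)Q^T,\tag{4}$$

where $P,Q$ are orthogonal and $S=\mathrm{diag}(s)$ is invertible, with entries of either sign. Then $\tan\theta=\|YS^{-1}\|$. Define

$$f(s)=as-b/s,\qquad \Xi=Y^T\Lambda_2Y,\qquad N=SP^T\Lambda_1PS+\Xi.$$

Using $P^T\Lambda_1PS=S^{-1}(N-\Xi)$, one step of (3) becomes

$$X_+=\Big(U_1P\big[\mathrm{diag}\,f(s)+bS^{-1}\Xi N^{-1}\big]+U_2\big[aY-b\Lambda_2YN^{-1}\big]\Big)Q^T.\tag{5}$$

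If $Y=0$, the matrices $P,Q$ stay fixed and $s$ moves by $f$. To first order, a small $Y$ moves by the linear operator

$$A(s,P)Y=aY-b\Lambda_2YM,\qquad M=S^{-1}P^T\Lambda_1^{-1}PS^{-1}.$$

With the Frobenius norm on $Y$,

$$\|A(s,P)\|\le a+b\rho\sum_l s_l^{-2}.\tag{6}$$

The map $f$ is a generalized Boole transformation. The following facts about it are known [14], [15].

*Lemma 3.1:* In the angle $\phi$ defined by $s=-\cot(\phi/2)$, the map $f$ is a smooth circle map whose lift $B:\mathbb R\to\mathbb R$ satisfies $B'\ge\kappa$ for some $\kappa>1$. The coordinatewise action of $f$ preserves $\mu$ and is mixing.

*Proof:* Put $z=e^{\mathrm i\phi}=(s-\mathrm i)/(s+\mathrm i)$ and $\zeta=a-b\in(-1,1)$. The Cauchy law becomes the uniform law on the circle, and $f$ becomes $\hat f(z)=z(z+\zeta)/(1+\zeta z)$. Hence $B'=1+(1-\zeta^2)/|1+\zeta z|^2$.

For $m\ge1$, the holomorphic function $[\hat f^k(z)]^m$ vanishes at $0$. By the Schwarz lemma, it tends to zero locally uniformly in the disc as $k\to\infty$. So its mean on the circle is zero, and each Fourier coefficient tends to zero. This gives invariance and mixing, both of which pass to products. □

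Let $A_L(s,P)=A(f^{L-1}(s),P)\cdots A(s,P)$. The largest Lyapunov exponent transverse to the principal subspace is

$$\chi(P)=\inf_{L\ge1}\frac1L\,E\log\|A_L(s,P)\|.$$

*Theorem 3.1:* For every orthogonal $P$, we have $\chi(P)\ge\log q$. Equality holds if $P^T\Lambda_1P$ is diagonal.

*Proof:* By the Poisson formula, $E\log|s_1-\omega|=\log|\mathrm i-\omega|$ if $\mathrm{Im}\,\omega\le0$. If $\mathrm{Im}\,\omega>0$, the mean is $\log|\mathrm i-\bar\omega|\ge\log|\mathrm i-\omega|$. Applying this one variable at a time gives

$$E\log|F(s)|\ge\log|F(\mathrm i,\ldots,\mathrm i)|\tag{7}$$

for every nonzero polynomial $F$. Equality holds for products of univariate polynomials with real roots, so (7) remains valid when $F$ is divided by such a product.

The entries of $A_L$ are quotients of this kind. Indeed, they are polynomials in the functions $1/f^k(s_l)$, and $f^k$ has only real zeros because $f$ preserves the upper and lower half-planes.

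Now $f(\mathrm i)=\mathrm i$, and at $s=(\mathrm i,\ldots,\mathrm i)$ the operator $A$ is $Y\mapsto aY+b\Lambda_2YP^T\Lambda_1^{-1}P$. It has a real unit eigenvector $Y_*$ with eigenvalue $q$. Applying (7) to $\mathrm{tr}(Y_*^TA_LY_*)$ gives $E\log\|A_L\|\ge L\log q$.

If $P^T\Lambda_1P$ is diagonal, $A$ multiplies each entry of $Y$ by a factor $(as_l^2-b\rho')/s_l^2$, where $\rho'$ ranges over the ratios of minor to principal eigenvalues. Numerator and denominator have real roots, so

$$E\log|a-b\rho'/s_l^2|=\log(a+b\rho').\tag{8}$$

The largest ratio is $\rho$. The ergodic theorem gives $L^{-1}\log\|A_L\|\to\log q$ in mean. □

### B. Remarks and Comparisons

1) Substituting $X_k=\mathrm iX_k'$ in (3) gives $X'_{k+1}=(1-b)X_k'+bV(X_k')$. Up to scale and sign, *the NIC algorithm with step size $\eta$ is the NIC algorithm with step size $2-\eta$ run on imaginary weights*. Real orbits never approach the stable fixed points of this mirror algorithm, but the Poisson formula evaluates their time averages there.

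2) The singular values are chaotic throughout $1<\eta<2$. The Lyapunov exponent of $f$ is $E\log f'(s_1)=2\log(\sqrt a+\sqrt b)>0$ [15]. By comparison, Oja's rule restricts on the principal axis to a cubic map, which has period doubling and periodic windows [12].

3) The lower bound in Theorem 3.1 does not use $\rho<1$. At a saddle subspace of $J$, the corresponding ratio exceeds one, so the exponent is positive.

4) That lower bound uses Herman's subharmonicity method [16]. Exact transverse exponents from Cauchy integrals appear in the synchronization model of Shintani and Umeno [17].

5) The attraction holds only on average. If $r=1$ and $W_k^TRW_k=\eta\lambda_1/(\eta-1)$, then all later iterates are orthogonal to $u_1$, however small $\theta_k$ was. A convergence proof must control how closely orbits approach such points.

## IV. Convergence Analysis

For $\bar q<1$, let $\mathcal S(\bar q)$ be the set of $W_0$ for which all iterates of (1) are defined and the following two properties hold.

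- The subspace converges, with $\limsup_k(\tan\theta_k)^{1/k}\le\bar q$.
- The empirical distribution of the ordered singular value vectors of $W_0,\ldots,W_k$ converges weakly to the law of the order statistics of $r$ independent variables with density

$$\frac{2\gamma}{\pi(\gamma^2+\sigma^2)},\qquad\sigma>0.\tag{9}$$

It is a classical principle that negative transverse exponents produce a basin of positive measure [18], [19]. Our map has poles, is not invertible, and has neutral directions, and we need estimates that are uniform in $R$. We therefore prove the required version directly.

*Lemma 4.1:* Fix an integer $L\ge1$, numbers $\delta,\alpha>0$, and a $\mu$-integrable function $h$ with $Eh<0$. There is $\varepsilon>0$, depending only on these data and on $n,r,\eta$, with the following property. Suppose that $\|\Lambda_2^{1/2}Y_0\|_F\le\varepsilon$ and that

$$\|A_L(s,P)\|+\delta\le e^{h(s)}\tag{10}$$

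for all orthogonal $P$ with $\|P-P_0\|\le\delta$ and all $s$ at which $A_L$ is defined. Then, for all $s_0$ outside a set of $\mu$-measure at most $\alpha$, the matrix $W_0=\gamma X_0$ with coordinates $(s_0,P_0,Q_0,Y_0)$ belongs to $\mathcal S(e^{Eh/L})$.

If also $\lambda_1=\lambda_r$, these $W_0$ satisfy $(\tan\theta_k)^{1/k}\to q$, unless $u_{r+1}^TW_k=0$ for some $k$.

*Proof:* See Appendix A.

*Theorem 4.1:* Let $1<\eta<2$, and let $Z$ be a random $n\times r$ matrix with any fixed density.

1) For every $R$ and every $\bar q\in(q,1)$, the set $\mathcal S(\bar q)$ has positive Lebesgue measure.

2) Suppose that $\lambda_1=\lambda_r$, as is always the case for $r=1$. Let $W_0=(U_1U_1^T+tU_2U_2^T)Z$. With probability tending to one as $t\downarrow0$, we have $W_0\in\mathcal S(q)$ and

$$\lim_{k\to\infty}(\tan\theta_k)^{1/k}=1-(2-\eta)(1-\rho).$$

3) Let $W_0=Z$ and $\eta-1<\bar q<1$. Then $\Pr\{W_0\in\mathcal S(\bar q)\}\to1$ as $\rho\to0$, uniformly over $R$.

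*Proof:* It suffices to treat $Z/\gamma$ standard Gaussian, since every law with a density is absolutely continuous with respect to that one. Then $Z/\gamma$ has a representation (4) with $P,Q,s,Y$ independent. Here $P,Q$ are Haar distributed, $Y$ is standard Gaussian, and $s$ has a density that does not depend on $R$. By taking $\alpha$ small, we can make the exceptional set of Lemma 4.1 as improbable as we wish.

For 1), Theorem 3.1 gives an $L$ with $E\log\|A_L(s,I)\|<L\log\bar q$. Put

$$h(s)=\log\Big(\delta+\sup_{\|P-I\|\le2\delta}\|A_L(s,P)\|\Big).$$

This function is integrable by (6). By monotone convergence, $Eh<L\log\bar q$ for small $\delta$. Lemma 4.1 applies when $\|P_0-I\|\le\delta$ and $\|Y_0\|_F\le\varepsilon$, an event of positive probability.

For 2), the operator $A$ does not depend on $P$, so the same $h$ serves for all $P_0$. Also $Y_0=tY$ is small with probability tending to one. It remains to exclude $u_{r+1}^TW_k=0$. This row is a rational function of $W_0$. Its derivative at $Y_0=0$ with respect to the first row of $Y_0$ is a product of generically invertible matrices. Hence it is not identically zero, and it vanishes only on a null set.

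For 3), take $L=1$ and $h=\log(a+\delta+\delta\sum_ls_l^{-2})$, with $\delta$ so small that $Eh<\log\bar q$. By (6), condition (10) holds for all $P$ and all $R$ with $\rho\le\delta$. Finally, $\|\Lambda_2^{1/2}Y\|_F\le\sqrt\rho\,\|Y\|_F$, and $\varepsilon$ does not depend on $R$. □

*Corollary 4.1:* If $W_0\in\mathcal S(\bar q)$, then $k^{-1}\sum_{j<k}J(W_j)\to-\infty$.

*Proof:* In terms of the singular values of $W$, we have $J(W)\le\frac12\sum_l[\log(\lambda_1\sigma_l^2)-\sigma_l^2]$. The right side is bounded above and has mean $-\infty$ under (9). Truncate it from below, use weak convergence, and remove the truncation. □

## V. Limits of Convergence

Small random initial weights are the choice made in [4], and Theorem 4.1(3) covers them for every $1<\eta<2$. The next theorem shows that the bound $2$ is sharp for such weights, however small $\rho$ is.

*Theorem 5.1:* Let $\eta>2$ and let $R$ be nonsingular. For almost every $W_0$ with $\|W_0\|<\sigma_*=\sqrt{\eta(\eta-2)}/(\eta-1)$, the column space of $W_k$ converges to a subspace other than the principal one.

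*Proof:* Put $a=\eta-1>1$ and $F(W)=aW-\eta V(W)$, so that $W_k=(-1)^kF^k(W_0)$. With $G=W^TW$, we have $G^{-1/2}W^TF(W)=aG^{1/2}-\eta G^{-1/2}$. Hence

$$\sigma_{\min}(F(W))\ge\min_l|a\sigma_l-\eta/\sigma_l|.$$

The function $a\sigma-\eta/\sigma$ has slope greater than $a$. It fixes $\gamma'=\sqrt{\eta/(\eta-2)}$ and equals $-\gamma'$ at $\sigma_*$. For full-rank $W_0$, the quantity $\sigma_{\min}(W_k)-\gamma'$ is therefore positive at $k=1$, and it then grows by a factor of at least $a$ per step.

Since $R$ is nonsingular, $\|V\|\le C/\sigma_{\min}$ and $\|DV\|\le C/\sigma_{\min}^2$ for some constant $C$. On the region $\sigma_{\min}>t$, with $t$ large, the maps

$$a^{-k}F^k(W)=W-\eta\sum_{j<k}a^{-j-1}V(F^j(W))$$

thus converge in $C^1$ to a map $\Psi$ with $\Psi(W)=W+O(t^{-1})$ and $D\Psi=I+O(t^{-2})$. The limiting subspace is the column space of $\Psi(W)$. As $\Psi$ is a local diffeomorphism, $U_2^T\Psi$ vanishes only on a null set. The Jacobian determinant of $F$ is a nonzero rational function, so the preimages of this set under all $F^k$ are null. □

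Within $1<\eta<2$, "positive measure" cannot in general be replaced by "almost every."

*Theorem 5.2:* For $n=2$ and $r=1$, there is a nonempty open set of triples $(\eta,R,W_0)$, with $1<\eta<2$ and $\lambda_1>\lambda_2>0$, on which $\theta_k>44^\circ$ for all $k$.

*Proof:* See Appendix B.

## VI. Examples

The matrix $R=\mathrm{diag}(2,1)$, with $r=1$, is used in [4] to exhibit the oscillation at $\eta=1$. At $\eta=3/2$, the map $B$ is angle doubling. On the orbits of Theorem 4.1(2), the norm of the weight has long-run median $\sqrt3$ and infinite mean. Its direction converges with factor exactly $3/4$, as it does locally for $\eta=1/2$.

The network experiment in [4] has $r=3$, $\rho=1.29/11.25$, and $\eta=0.85$, for which (2) is about $0.2475$. By Theorem 4.1(1), the unstable step size $1.15$ achieves a factor below $0.25$ on a set of positive measure.

## VII. Conclusions

The NIC algorithm has two stability limits: $\eta=1$ for its weights and $\eta=2$ for the subspace that they span. Between them, it can learn the principal subspace exponentially fast while the mean of its own criterion tends to $-\infty$.

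For unequal principal eigenvalues, we have proved the lower bound $q$ on the convergence factor only for the linearized iteration. We have not determined how common the traps of Theorem 5.2 are. The borderline $\eta=2$ and time-varying covariance estimates also remain to be treated.

## Appendix A: Proof of Lemma 4.1

We use the angles $\phi\in\mathbb R^r$ of Lemma 3.1 in place of $s$, with the maximum norm $|\cdot|$. The measure $\mu$ becomes normalized Lebesgue measure on a period cube.

### A. One Step

Define

$$\Delta(\phi)=2+\sum_{t\in\{s,f(s)\}}\Big[\sum_l\big(|t_l|+|t_l|^{-1}\big)+\sum_{l<m}|t_l^2-t_m^2|^{-1}\Big].$$

Then $\log\Delta$ is $\mu$-integrable. Since $\Delta\ge2$, constants can be absorbed into powers of $\Delta$.

Consider the map $(\Omega,\Omega',t)\mapsto e^\Omega\mathrm{diag}(t)e^{-\Omega'}$, with $\Omega,\Omega'$ skew-symmetric. At $(0,0,t)$, its derivative consists of the identity on the diagonal entries and of $2\times2$ blocks with determinants $t_m^2-t_l^2$. At $t=f(s)$, the inverse of this derivative, and the higher derivatives nearby, are bounded by powers of $\Delta$. The inverse function theorem gives a unique local inverse on a ball whose radius is a negative power of $\Delta$, with first and second derivatives bounded by powers of $\Delta$.

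Apply this inverse to the first bracket in (5), noting that $N^{-1}=(I+M\Xi)^{-1}M$. This determines $s_+$ and gives

$$P_+=Pe^\Omega,\qquad Q_+=Qe^{\Omega'},\qquad Y_+=(aY-b\Lambda_2YN^{-1})e^{\Omega'}.$$

Consequently, there is $p_0$ such that, for $\|\Xi\|\le\Delta^{-p_0}$, one step has the form

$$\phi_+=B(\phi)+e,\qquad P_+=P+e',\qquad Y_+=TY,\qquad T=A+e''.\tag{A.1}$$

Here $\mathbf e=(e,e',e'')$ is a smooth function of $(\phi,P,\Xi)$ that vanishes at $\Xi=0$, and $T$ acts separately on each row of $Y$. The first two derivatives of $\mathbf e$, the operator $A$, and the first derivatives of $A$ and $\Delta$ are bounded by $\Delta^{p_0}$. These functions and bounds extend to all $\|P\|\le1$. The matrix $R$ enters only through $\Lambda_1^{-1}$ and $\Lambda_2$, whose norms are at most one, so $p_0$ depends only on $n,r,\eta$.

For a larger exponent $p$, two further statements hold. First, if $\Delta(\phi)\le D$ and $|\phi-\tilde\phi|\le D^{-p}$, then $\Delta(\tilde\phi)\le2D$. Second, for two points at which $\Delta\le D$ and $\|\Xi\|\le\xi\le D^{-p}$, with $d=|\phi-\tilde\phi|+\|P-\tilde P\|$,

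$$\|\mathbf e\|\le D^p\xi,\qquad\|A-\tilde A\|\le D^pd,\qquad\|\mathbf e-\tilde{\mathbf e}\|\le D^p\big(\|\Xi-\tilde\Xi\|+\xi d\big).\tag{A.2}$$

Indeed, if $|\phi-\tilde\phi|\le(2D)^{-p_0}$, then $\Delta\le2D$ on the joining segment, and the mean value theorem applies. Otherwise, the difference bounds follow from the bounds on $\|A\|$ and $\|\mathbf e\|$.

### B. Contraction Along Admissible Sequences

Choose $\beta>0$ with $Eh<-\beta L$. Below, $c$ stands for finitely many constants that depend only on $p$ and $L$. Fix $\nu>0$ so that $c\nu\le\beta/4$ for all of them.

Write $\psi_j=B^j(\psi)$. Let $K$ be the periodic set of $\psi\in\mathbb R^r$ such that

$$\Delta(\psi_j)\le C_0e^{\nu j},\qquad\sum_{l=l_1}^{l_2-1}h(\psi_{lL})\le C_0-\beta L(l_2-l_1)+\nu Ll_2\tag{A.3}$$

for all $j\ge0$ and $0\le l_1\le l_2$. By the ergodic theorem for $B$ and $B^L$, we can choose $C_0$ so that $2\cdot3^r\mu(K^c)\le\alpha$. Constants denoted by $C$ will be independent of $\varepsilon$, the time indices, $R$, and the initial point. We take $\varepsilon$ small in terms of them.

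Fix $P_0$ and $Y_0$. Call a sequence $(\phi_0,\ldots,\phi_k)$ *admissible* if some $\psi\in K$ satisfies $|\phi_j-\psi_j|\le\varepsilon e^{-\beta j}$ for all $j\le k$. Then $\Delta(\phi_j)\le2C_0e^{\nu j}$. Given such a sequence, generate $P_j$ and $Y_j$ from (A.1), ignoring its equation for $\phi_+$. Put $Z_j=\Lambda_2^{1/2}Y_j$, so that $Z_{j+1}=T_jZ_j$ and $\Xi_j=Z_j^TZ_j$.

We show by induction that $\|\Xi_j\|\le\varepsilon e^{-\beta j}$, which also ensures that the construction is defined. Suppose this holds for $j<k$. Then (A.2) gives $\|\mathbf e_j\|\le C\varepsilon e^{-(\beta-c\nu)j}$ for $j<k$, and hence $\|P_j-P_0\|\le\delta$.

Let $m$ be a multiple of $L$ with $m+L\le k$. Comparing factors one at a time gives

$$\|T_{m+L-1}\cdots T_m-A_L(\psi_m,P_m)\|\le C\varepsilon e^{-(\beta-c\nu)m}\le\delta.$$

By (10), it follows that

$$\|T_{m+L-1}\cdots T_m\|\le e^{h(\psi_m)}.\tag{A.4}$$

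Any product $T_{k-1}\cdots T_j$ consists of such blocks and at most $2L$ other factors, each of norm at most $Ce^{c\nu k}$. Therefore (A.3) gives

$$\|T_{k-1}\cdots T_j\|\le Ce^{-\beta(k-j)+c\nu k},\qquad\|Z_k\|_F\le C\varepsilon e^{-(\beta-c\nu)k}.\tag{A.5}$$

Thus $\|\Xi_k\|\le C\varepsilon^2e^{-2(\beta-c\nu)k}\le\varepsilon e^{-\beta k}$, which closes the induction. It also follows that $\|\mathbf e_k\|\le C\varepsilon^2e^{-\beta k}$.

### C. Dependence on the Sequence

Take two admissible sequences of length $k+1$, and put

$$d=\max_{j\le k}|\phi_j-\tilde\phi_j|,\qquad d^*=d+\max_{j\le k}\big(\|P_j-\tilde P_j\|+\|\Xi_j-\tilde\Xi_j\|\big).$$

By (A.2), $\|T_j-\tilde T_j\|\le Ce^{c\nu j}d^*$. For $m\le k$,

$$Z_m-\tilde Z_m=\sum_{j<m}T_{m-1}\cdots T_{j+1}(T_j-\tilde T_j)\tilde Z_j.$$

By (A.5), this has norm at most $C\varepsilon e^{-(\beta-c\nu)m}d^*$. Hence

$$\|\Xi_m-\tilde\Xi_m\|\le C\varepsilon^2e^{-2(\beta-c\nu)m}d^*,\qquad\|\mathbf e_m-\tilde{\mathbf e}_m\|\le C\varepsilon^2e^{-\beta m}d^*.$$

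Summing the second bound controls $P_m-\tilde P_m$. We obtain $d^*\le d+C\varepsilon^2d^*$, so $d^*\le2d$.

As a function of an admissible sequence, the angle error $e_k$ is therefore bounded by $\varepsilon_k=C\varepsilon^2e^{-\beta k}$ and is $\varepsilon_k$-Lipschitz. Apply McShane's Lipschitz extension to each coordinate, followed by truncation. This extends $e_k$ to all sequences of length $k+1$, with both properties preserved.

### D. Transport of Measure

With the extended errors, define maps of $\mathbb R^r$ by

$$\Phi_0=\mathrm{id},\qquad\Phi_{k+1}=B\circ\Phi_k+e_k(\Phi_0,\ldots,\Phi_k).$$

Since $\varepsilon_k<\kappa-1$, the distance $|\Phi_k(x)-\Phi_k(x')|$ is nondecreasing in $k$. By induction, $\Phi_k$ is a bi-Lipschitz bijection and $\Phi_{k+1}=(B+\bar e_k)\circ\Phi_k$, with $\bar e_k$ an $\varepsilon_k$-Lipschitz map. Here $B+\bar e_k$ is bijective by the contraction principle.

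Put $g_k=B^{-k}\circ\Phi_k$. Since $B^{-1}$ contracts by $1/\kappa$, the maps $g_k$ converge uniformly to a map $g$, and

$$|B^j\circ g_k-\Phi_j|\le\frac{\varepsilon_j}{\kappa-1}\qquad(j\le k).\tag{A.6}$$

The function $\log B'$ is Lipschitz. Hence, almost everywhere,

$$\det Dg_k=\prod_{j<k}\frac{\det(DB+D\bar e_j)(\Phi_j)}{\det DB(B^j\circ g_k)}=\prod_{j<k}\big(1+O(\varepsilon_j)\big)\ge\frac12.$$

For open $\mathcal O$, we have $g^{-1}(\mathcal O)\subset\liminf_k g_k^{-1}(\mathcal O)$. Fatou's lemma gives $\mathrm{vol}\,g^{-1}(\mathcal O)\le2\,\mathrm{vol}\,\mathcal O$, and outer regularity extends this to all measurable sets. Also $|g-\mathrm{id}|\le1$. The fraction of $x\in[0,2\pi)^r$ with $g(x)\notin K$ is therefore at most $2\cdot3^r\mu(K^c)\le\alpha$.

If $\psi=g(x)\in K$, then (A.6) shows that every initial segment of $(\Phi_j(x))$ is admissible. The extended errors then agree with the true ones. So $\phi_j=\Phi_j(x)$ satisfies all of (A.1) and describes the true orbit with $\phi_0=x$.

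### E. Asymptotics

Preimages of null sets under $g$ are null. We may therefore assume that the orbit of $\psi$ is equidistributed, that $\log\Delta(\psi_k)=o(k)$, and that the averages of $h(\psi_{lL})$ and of the functions in (8) converge to their means.

Then $\|S_k^{\pm1}\|=e^{o(k)}$, and (A.4) gives $\|Y_k\|\le e^{kEh/L+o(k)}$. This proves the bound on $\tan\theta_k$. Since $\phi_k-\psi_k\to0$, the empirical law of the vectors $s_k$ tends to $\mu$. The singular values of $X_k$ differ from those of $S_k$ by at most $\|Y_k\|\to0$, which proves (9).

Finally, let $\Lambda_1=I$. The row $y_k$ of $Y_k$ belonging to an eigenvalue $\lambda_j$ satisfies

$$y_{k+1}=y_k(H_k+\mathcal E_k),\qquad H_k=aI-b\lambda_j\,\mathrm{diag}(s(\psi_k))^{-2},$$

where $\mathcal E_k$ is exponentially small. By (8), every diagonal entry of $\Pi_k=H_0\cdots H_{k-1}$ has modulus $(a+b\lambda_j)^ke^{o(k)}$. The row $\hat y_k=y_k\Pi_k^{-1}$ obeys

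$$\hat y_{k+1}=\hat y_k\big(I+\Pi_k\mathcal E_k\Pi_{k+1}^{-1}\big),$$

and the perturbation here is again exponentially small. Thus $\hat y_k$ converges, and its limit is nonzero unless some $y_k$ is zero. The largest factor $a+b\lambda_j$ occurs at $j=r+1$ and equals $q$. □

## Appendix B: Proof of Theorem 5.2

Take $R=\mathrm{diag}(1+\epsilon,1-\epsilon)$ and $w=\sqrt{a/b}\,X$. Then (3) reads $w_+=a(I-R/m)w$, where $m=w^TRw$. Use the coordinates

$$v=\|w\|^2,\qquad\vartheta=\frac12\log\frac{(1+\epsilon)w_1^2}{(1-\epsilon)w_2^2},$$

and put $\tau=\epsilon^2/(1-\epsilon^2)$. Direct substitution gives $m=v(1-\epsilon^2)/(1-\epsilon\tanh\vartheta)$ and

$$v_+=a^2\,\frac{(v-1)^2+\tau\,\mathrm{sech}^2\vartheta}{v},\qquad\vartheta_+=\vartheta+\log\left|\frac{m-1-\epsilon}{m-1+\epsilon}\right|.\tag{B.1}$$

We trap orbits that start near $v=1$, pass close to the origin, are thrown far out, and return to $v=1$.

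*Choice of step size.* Let $F(v)=a^2[(v-1)^2+\tau]/v$. Set $G_0=1$, and let $G_j$ be the larger root of $F(G_j)=G_{j-1}$. For $\tau\le1$, we have $G_j\ge a^{-2j}$. With $G_j$ evaluated at $\epsilon=0$, define

$$\Sigma=\sum_{j\ge1}\frac1{G_j-1},\qquad\Gamma=\prod_{j\ge1}\frac{G_j+1}{G_j-1}.$$

The sum $\Sigma$ is continuous in $a\in(0,1)$ and tends to $0$ as $a\to0$. It tends to infinity as $a\to1$, because $G_j\le2j+1$ at $a=1$. Fix $a$ with $\Sigma=3/2$.

*The first two steps.* Start from $v=1+\epsilon^2x$ and $\vartheta=\epsilon y$, with $(x,y)$ in a compact set. Then $m=1+\epsilon^2(x+y-1)+O(\epsilon^4)$. One step of (B.1) gives

$$v_1=a^2\tau\big[1+\epsilon^2(x^2-x-y^2)+O(\epsilon^4)\big],\qquad\vartheta_1=\epsilon(2-2x-y)+O(\epsilon^3).$$

A second step gives

$$v_2=F(a^2\tau)\big[1-\epsilon^2(x^2-x-y^2)+O(\epsilon^4)\big],\qquad\vartheta_2=\epsilon(4-2x-y)+O(\epsilon^3).$$

*The return.* Suppose that $v=G_je^d$ with $j\ge1$, $d=O(\epsilon^2)$, and $\vartheta=O(\epsilon)$. Then $v_+=G_{j-1}e^{d_+}$, where, uniformly in $j$,

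$$d_+=\frac{G_j^2-1-\tau}{(G_j-1)^2+\tau}\,d+O\Big(\frac{\epsilon^4}{G_j}\Big),\qquad\vartheta_+=\vartheta-\frac{2\epsilon}{G_j-1}+O\Big(\frac{\epsilon^3}{G_j}\Big).\tag{B.2}$$

The coefficient of $d$ is $1+O(1/G_j)$, and $\sum_j1/G_j$ is uniformly bounded. The assumed orders of $d$ and $\vartheta$ therefore persist down to $j=0$, whatever the starting index.

For a constant $\omega$ to be chosen, require that

$$\log F(a^2\tau)-\log G_\ell=\epsilon^2\omega/\Gamma.$$

The left side tends to $+\infty$ as $\epsilon\to0$ with $\ell$ fixed, and to $-\infty$ as $\ell\to\infty$ with $\epsilon$ fixed. By the intermediate value theorem, there is a sequence of solutions with $\ell\to\infty$ and $\epsilon\to0$. Along it, (B.2) and dominated convergence show that the $(\ell+2)$-step map in the coordinates $(x,y)$ converges, uniformly on compact sets, to

$$\mathcal H(x,y)=\big(\omega-\Gamma(x^2-x-y^2),\;4-2\Sigma-2x-y\big).$$

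*The trap.* Put $y_*=1/(4\Gamma)$, $x_*=\frac12-y_*$, and $\omega=x_*-\Gamma/4$. Since $\Sigma=3/2$, the point $(x_*,y_*)$ is fixed by $\mathcal H$, and

$$D\mathcal H(x_*,y_*)=\begin{pmatrix}1/2&1/2\\-2&-1\end{pmatrix}.$$

Both eigenvalues have modulus $1/\sqrt2$. Hence $\mathcal H$ maps a small closed elliptical region about this point into its interior. The true $(\ell+2)$-step map does the same for large $\ell$.

Orbits from this region have $\vartheta=O(\epsilon)$ at all times, so

$$\tan\theta_k=e^{-\vartheta_k}\sqrt{\frac{1+\epsilon}{1-\epsilon}}=1+O(\epsilon).$$

For small $\epsilon$, this gives $\theta_k>44^\circ$. The inclusion and the angle bound are strict conditions on finitely many iterates of a compact set, so they persist under small changes of $a$ and $\epsilon$. Every nearby $R$ has the chosen form up to rotation and scaling. □
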